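# Tail entropies and local intrinsic dimensionality at finite sample size: a spectral law for log-concave data

Claude

*Autonomous unpublished manuscript*

## Abstract

The known relationships between tail entropies and local intrinsic dimensionality (LID) describe the limit in which a neighborhood shrinks to a point. We determine these quantities before the limit, up to constant factors, for every log-concave distribution under the Euclidean distance. Let $\sigma_i$ be the eigenvalues of the covariance, let the neighborhood have probability $e^{-L}$ with $L\ge1$, and define $t$ by $\frac14\sum_i\ln(1+t^2\sigma_i^2)=L$. With probability at least $1-\delta$ over a query drawn from the distribution, the LID at the neighborhood boundary is within a factor $C_\delta$ of $\sum_i\min(1,t\sigma_i)$. So are the reciprocals of the normalized cumulative entropy and entropy power. The factor depends only on $\delta$, and not on the dimension, the spectrum or the neighborhood size. We obtain the same law, with $L=\ln(n/k)$, for maximum likelihood, Bregman divergence and cumulative entropy statistics computed from $k\ge2$ neighbors among $n\ge ek$ samples.

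*Keywords:* tail entropy, cumulative entropy, entropy power, local intrinsic dimensionality, log-concave distribution, covariance spectrum

## 1. Introduction

Local intrinsic dimensionality measures how quickly probability accumulates in a ball that grows around a query. Bailey, Houle and Ma [1] showed that several normalized entropies of the lower tail of the distance distribution converge to functions of the LID as the radius tends to zero. They used these limits to construct estimators and classification features.

Applications do not reach this limit. With $k$ neighbors among $n$ points, the neighborhood has probability about $k/n$. In the two experiments of [1], $\ln(n/k)$ is about $4.6$ and $1.6$. The estimation errors reported there grow with the dimension, and every method has a mean absolute error of about 6 or more on the 24-dimensional uniform benchmark. This raises the question of what tail entropies, and the estimators built on them, measure at the scales where they are computed.

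We answer this question, up to constant factors, for the Euclidean distance and log-concave distributions. The class includes all Gaussians and the uniform distribution on any convex body, in any affine subspace. Let $\sigma_1\ge\dots\ge\sigma_d>0$ be the nonzero eigenvalues of the covariance. Put
$$a(z)\triangleq\min(1,z),\qquad \omega(z)\triangleq\tfrac14\ln(1+z^2),$$
$$N(t)\triangleq\sum_i a(t\sigma_i),\qquad S(t)\triangleq\sum_i a(t\sigma_i)^2,\qquad R(t)\triangleq\sum_i\omega(t\sigma_i).\tag{1}$$
For $L>0$, let $t_L$ be the solution of $R(t_L)=L$. We prove the following for neighborhoods of probability $e^{-L}$, where $L\ge1$.

- **Tail entropies at finite scale** (Theorem 1). At every query in the support, the normalized cumulative entropy and entropy power are within absolute factors of the reciprocal of the LID at the neighborhood boundary. The same holds for their Tsallis variants with $0<q<2$, with factors depending on $q$.
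- **A spectral law** (Theorem 2, the main result). For each $L$, with probability at least $1-\delta$ over a query drawn from the distribution, that LID is within a factor $C_\delta$ of $N(t_L)$. The squared radius is within a factor $C_\delta$ of $N(t_L)/t_L$.
- **Estimation** (Theorem 3). For $2\le k\le n/e$, three nearest-neighbor statistics studied in [1] obey the same law with $L=\ln(n/k)$.

Thus, within this class and up to constants, the tail entropies at a typical query depend on the distribution only through its covariance spectrum. The spectrum is arbitrary, and no asymptotic regime is assumed. For $L\le d$, the law gives a LID of order $\sqrt{dL}$ for a flat spectrum, $L$ for $\sigma_i=i^{-2}$, and $\sqrt L$ for $\sigma_i=e^{-i}$. In all three cases the limiting LID is $d$.

## 2. Related Work

We use the LID model of Houle [2]. Its maximum likelihood estimator is studied in [3, 4]. The limits of the tail entropies, and the other estimators considered below, are from [1].

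The difficulty of estimating a large dimension from few points was pointed out by Eckmann and Ruelle [5]; see also [6]. Schulte and Rügamer [7] note that layerwise estimates in neural networks often increase, although Lipschitz maps cannot increase pointwise dimension. They find experimentally that the estimates follow the entropy of the eigenvalue distribution of the representation. For Gaussian data, Tempczyk et al. [8] show that a smoothing-based estimator approximately counts the directions that are wider than the noise.

For Gaussian measures, ball probabilities can be computed from an explicit Laplace transform [9]. Their connection with rate-distortion theory is classical [10], and (1) has the form of reverse water-filling. Our contribution is that the same law holds for all log-concave distributions, for which there is neither an explicit transform nor independence between coordinates.

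We rely on recent results in convex geometry. Klartag and Lehec proved the slicing and thin-shell conjectures [11, 12]. Chen and Klartag found the sharp thin-shell constant [13], and Letwin bounded the variance of every quadratic form [14]. The work closest to our proof is that of Brazitikos and Milman [15]. They use Gaussian tilts to obtain optimal-order upper bounds on the probability of balls about the mean, including an anisotropic variant. Lemma 2 below is an estimate of this kind, and we do not claim it as new.

LID is a derivative of the log-probability of a ball about a random query. To control it we need bounds on both sides, with errors of order $S(t)$ for an arbitrary spectrum. The main new step is the coupling in Lemma 4, which bounds these probabilities from below. It uses the Rosenblatt transform [16] and a variant of the inequality of Rao et al. [17] between cumulative and Shannon entropy.

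## 3. Local Intrinsic Dimensionality

Throughout, $\mu$ is a log-concave probability measure on a Euclidean space and is not a point mass. Passing to the affine hull of its support, we assume that $\mu$ has a log-concave density on $\mathbb R^d$. We choose coordinates in which its mean is zero and its covariance is $\operatorname{diag}(\sigma_1,\dots,\sigma_d)$.

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$. Subscripts list any parameters on which the constants depend.

For a query $x$ in the support of $\mu$, let $F(r)=\mu\{y:|y-x|\le r\}$. This function is continuous, positive for $r>0$, and log-concave [18]. It is therefore strictly increasing until it reaches 1.

**Definition 1** ([2]). The intrinsic dimensionality of $F$ at $r$ is $\mathrm{ID}_F(r)\triangleq rF'(r)/F(r)$. We take $F'$ to be the left derivative, which always exists.

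**Definition 2.** The radius at *depth* $L>0$ is the number $w(L)$ with $F(w(L))=e^{-L}$. The LID at depth $L$ is $\mathrm{ID}(L)\triangleq\mathrm{ID}_F(w(L))$.

Both $w$ and $u\triangleq w^2/2$ are convex and strictly decreasing to zero. Using right derivatives, put $v\triangleq-u'$. Then $v$ is positive and nonincreasing, and
$$\mathrm{ID}(L)=-\frac{w(L)}{w'(L)}=\frac{2u(L)}{v(L)}.\tag{2}$$
The depth $-\ln F(|Y-x|)$ of a sample $Y\sim\mu$ is a standard exponential variable. Conditioned on $|Y-x|\le w(L)$, the distance is therefore distributed as $w(L+E)$, with $E$ standard exponential.

## 4. Tail Entropy and LID

### 4.1. Definitions of Tail Entropy Variants

Let $F_w(r)=F(r)/F(w)$ on $[0,w]$. For $q>0$ with $q\neq1$, the normalized tail entropies of [1] are
$$\mathrm{ncH}=-\frac1w\int_0^wF_w\ln F_w\,dr,\qquad \mathrm{ncH}_q=\frac1{w(q-1)}\int_0^w(F_w-F_w^q)\,dr,$$
$$\mathrm{nHP}=\frac1w\exp\Big(-\int_0^wF_w'\ln F_w'\,dr\Big),\qquad \mathrm{nHP}_q=\frac1w\Big(\int_0^w(F_w')^q\,dr\Big)^{1/(1-q)}.$$

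### 4.2. Technical Preliminaries

Log-concavity is preserved by affine maps, convolution, conditioning on a convex set, and multiplication of the density by a log-concave function [18]. We also use four known inequalities. In each, $Y$ is a log-concave vector in $\mathbb R^m$ with mean $b$ and nonsingular covariance $A$. The norm $\|\cdot\|$ is the Hilbert–Schmidt norm.

- **(A)** (Brascamp–Lieb [19].) If the density of $Y$ is $e^{-t|y|^2/2}$ times a log-concave function, then $A\preceq I/t$.
- **(B)** (Slicing theorem [11].) The density of $Y$ is at most $C^m(\det A)^{-1/2}$.
- **(C)** (Letwin [14, Theorem 1.2].) For symmetric $M$, $\operatorname{Var}\langle M(Y-b),Y-b\rangle\le8\|A^{1/2}MA^{1/2}\|^2$.
- **(D)** (Carbery–Wright [20].) For a nonzero polynomial $p$ of degree at most 2, $\Pr(|p(Y)|\le z)\le Cz^{1/2}(\mathbb Ep(Y)^2)^{-1/4}$.

The first lemma limits how quickly the LID can change with depth.

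**Lemma 1.** *Let $0<\epsilon\le1$. For every query in the support, every $L\ge\epsilon$ and every $s\ge0$,*
$$v(L+s)\ge c_\epsilon e^{-2s}v(L),\qquad u(L+s)\ge c_\epsilon e^{-2s}u(L),\qquad \mathrm{ID}(L)\ge c_\epsilon .$$
*In particular, $c_\epsilon e^{-2s}\le \mathrm{ID}(L+s)/\mathrm{ID}(L)\le c_\epsilon^{-1}e^{2s}$.*

**Proof:** Condition $\mu$ on the ball at depth $L-\epsilon$, with no conditioning if $L=\epsilon$. The result is log-concave, and under it the quadratic $U=|Y-x|^2/2$ is distributed as $u(L-\epsilon+E)$.

The events $U\ge u(L-\epsilon/2)$ and $U\le u(L)$ each have probability at least $c_\epsilon$. Their thresholds differ by at least $\epsilon v(L)/2$. Hence $\operatorname{Var}U\ge c_\epsilon v(L)^2$.

The interval $[u(L+s+1),u(L+s)]$ has probability at least $ce^{-s}$ and length at most $v(L+s)$. Applying (D) to $U-u(L+s)$ gives
$$ce^{-s}\le C_\epsilon\big(v(L+s)/v(L)\big)^{1/2},$$
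which is the first claim. The second follows from $u(L)=\int_L^\infty v$, and the third from $u(L)\ge\int_0^1v(L+s)\,ds$. The last statement follows from (2). □

The next lemma uses the method of Gaussian tilts of [15]. We prove the form that we need.

**Lemma 2.** *Let $W$ be centered and log-concave, with nonsingular covariance $\Gamma$. Let $\nu_t$ be its law reweighted by $e^{-t|y|^2/2}$ and normalized, and put $V(t)=\operatorname{Var}_{\nu_t}(|y|^2/2)$. Then*
$$\int_0^1V\le C\|\Gamma\|^2,\qquad \ln\mathbb Ee^{-|W|^2/2}\le-\tfrac12\operatorname{Tr}\Gamma+C\|\Gamma\|^2.$$

**Proof:** Let $b_t$ and $A_t$ be the mean and covariance of $\nu_t$, and put $\Lambda=\max_{0\le t\le1}\|A_t\|$. The derivative of $\mathbb E_{\nu_t}f$ is $-\operatorname{Cov}_{\nu_t}(f,|y|^2/2)$.

Up to an additive constant, $|y|^2/2=p_2+p_1$, where $p_2=|y-b_t|^2/2$ and $p_1=\langle b_t,y\rangle$. Since $(|b_t|^2)'=-2\operatorname{Cov}(p_1,p_1+p_2)$, inequality (C) gives
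$$V=\operatorname{Var}p_2-\operatorname{Var}p_1-(|b_t|^2)'\le2\|A_t\|^2-(|b_t|^2)'.$$
As $b_0=0$, we obtain
$$\int_0^tV\le2t\Lambda^2\qquad(0\le t\le1).\tag{3}$$

Let $\xi=A_t^{-1/2}(y-b_t)$. For symmetric $M$, (C) and the Cauchy–Schwarz inequality give
$$\big|\operatorname{Tr}(MA_t^{-1/2}A_t'A_t^{-1/2})\big|=\big|\operatorname{Cov}(\langle M\xi,\xi\rangle,|y|^2/2)\big|\le\|M\|\sqrt{8V}.$$
Thus $\|A_t^{-1/2}A_t'A_t^{-1/2}\|\le\sqrt{8V}$.

Work in an eigenbasis of $A_t$, with eigenvalues $\alpha_i$. The $(i,j)$ entry of $(\ln A_t)'$ is that of $A_t'$ multiplied by $(\ln\alpha_i-\ln\alpha_j)/(\alpha_i-\alpha_j)$, interpreted as $1/\alpha_i$ in case of equality. This factor is at most $(\alpha_i\alpha_j)^{-1/2}$. Therefore $\|(\ln A_t)'\|\le\sqrt{8V}$, and (3) yields
$$\|\ln A_t-\ln\Gamma\|\le4t\Lambda.$$

Let $\gamma_j$ be the eigenvalues of $\Gamma$. Let $\pi_{ij}$ be the squared inner product of the $i$-th eigenvector of $A_t$ with the $j$-th eigenvector of $\Gamma$. The matrix $\pi$ is doubly stochastic, and
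$$\|\ln A_t-\ln\Gamma\|^2=\sum_{i,j}\pi_{ij}(\ln\alpha_i-\ln\gamma_j)^2.$$
By (A), $\alpha_i\le1/t$, so
$$\alpha_i\le e^5\gamma_j+\frac{|\ln\alpha_i-\ln\gamma_j|}{5t}.$$
The triangle inequality in $\ell^2(\pi)$ gives $\|A_t\|\le e^5\|\Gamma\|+\frac45\Lambda$. Hence $\Lambda\le5e^5\|\Gamma\|$, and (3) proves the first claim.

The second claim follows because $\ln\mathbb Ee^{-t|W|^2/2}$ vanishes at $t=0$, has derivative $-\frac12\operatorname{Tr}\Gamma$ there, and has second derivative $V$. □

### 4.3. Tail Entropies at Finite Scale

**Theorem 1.** *Let $\mu$ be log-concave, $x$ a point of its support, and $L\ge1$. At $w=w(L)$,*
$$\mathrm{ncH}\asymp\mathrm{nHP}\asymp1/\mathrm{ID}(L).$$
*Moreover, $\mathrm{ncH}_q\asymp_q1/\mathrm{ID}(L)$ for $q>0$, and $\mathrm{nHP}_q\asymp_q1/\mathrm{ID}(L)$ for $0<q<2$, where $q\ne1$.*

**Proof:** Put $g(s)=-w'(L+s)/w(L)$. Convexity of $w$, the identity $-w'=v/w$ and Lemma 1 give
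$$\frac{ce^{-2s}}{\mathrm{ID}(L)}\le g(s)\le\frac1{\mathrm{ID}(L)}.\tag{4}$$
Substitute $r=w(L+s)$. Then $F_w(r)=e^{-s}$ and, almost everywhere, $w(L)F_w'(r)=e^{-s}/g(s)$. It follows that
$$\mathrm{ncH}=\int_0^\infty se^{-s}g\,ds,\qquad \mathrm{ncH}_q=\int_0^\infty\frac{e^{-s}-e^{-qs}}{q-1}\,g\,ds,$$
$$\ln\mathrm{nHP}=1+\int_0^\infty e^{-s}\ln g\,ds,\qquad \mathrm{nHP}_q^{\,1-q}=\int_0^\infty e^{-qs}g^{1-q}\,ds.$$
Now insert (4). For $q>1$, the bound on the last integral is finite when $2(q-1)<q$, that is, when $q<2$. □

### 4.4. Comparison with the Gaussian Laplace Transform

It remains to determine $\mathrm{ID}(L)$. For $t>0$, define
$$\psi_x(t)\triangleq-\ln\int e^{-t|y-x|^2/2}\,d\mu(y),\qquad \Psi_x(t)\triangleq\inf_{\ell>0}\big(\ell+t\,u(\ell)\big).$$
For Gaussian $\mu$ and $x\sim\mu$, we have $-\ln\mathbb Ee^{-\psi_x(t)}=\sum_i\frac12\ln(1+2t\sigma_i)$. We show that, for any log-concave $\mu$, both $\psi_x$ and $\Psi_x$ typically lie between two sums of similar shape.

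**Definition 3.** A function $\varphi$ on $[0,\infty)$ is *admissible* if there are constants $c,C>0$ such that, for all $z\ge0$,
$$c\,a(z)\le\varphi(z)\le z\big(1-c\,a(z)\big),\qquad \big|\varphi(z)-\tfrac12\ln(1+2z)\big|\le C\,a(z)^2.$$

The admissible functions constructed below do not depend on $\mu$ or $d$.

**Lemma 3.** *There is an admissible $\varphi_-$ such that, for every $t>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $x\sim\mu$,*
$$\psi_x(t)\ge\sum_i\varphi_-(t\sigma_i)-\ln(1/\delta).$$

**Proof:** We first show that a centered log-concave $W$ with covariance eigenvalues $\gamma_i>0$ satisfies
$$-\ln\mathbb Ee^{-|W|^2/2}\ge\sum_i\Big[\tfrac12\ln(1+\gamma_i)-Ca(\gamma_i)^2\Big].\tag{5}$$
In an eigenbasis, write $W=(W_1,W_2)$, where $W_1$ contains the $m$ coordinates with $\gamma_i>1$. Put $s^2=\sum_{\gamma_i\le1}\gamma_i^2$.

Reweight the joint law by $e^{-t|W_2|^2/2}$. Let $B_t$ be the covariance of $W_1$ under the resulting log-concave law, and let $\xi$ be $W_1$ centered and whitened under that law. Let $V$ be the function of Lemma 2 for $W_2$. By (C),
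$$(\ln\det B_t)'=-\operatorname{Cov}\big(|\xi|^2,|W_2|^2/2\big)\ge-\sqrt{8mV(t)}.$$
Lemma 2 then gives
$$\ln\det B_1\ge\ln\det B_0-C\sqrt m\,s\ge\ln\det B_0-C(m+s^2).$$
Applying (B) to $W_1$ under the law at $t=1$, we obtain
$$\mathbb Ee^{-|W|^2/2}\le\mathbb Ee^{-|W_2|^2/2}\cdot C^m(\det B_1)^{-1/2}.$$
Lemma 2 bounds the first factor, and (5) follows.

With $C$ as in (5), define
$$\varphi_-(z)=\max_{0\le y\le z}\Big[\tfrac12\ln(1+2y)-4Ca(y)^2\Big].$$
This function is nondecreasing, is at least $z/2$ near zero, and lies between $\frac12\ln(1+2z)-4Ca(z)^2$ and $\frac12\ln(1+2z)$. Hence it is admissible.

By scaling, assume $t=1$. Let $y_i>0$ attain the maximum for $z=\sigma_i$. For independent $Y,Z\sim\mu$, put $W_i=\sqrt{y_i/\sigma_i}\,(Y_i-Z_i)$. Then $|W|\le|Y-Z|$, and the covariance eigenvalues of $W$ are $2y_i$. By (5),
$$\mathbb Ee^{-\psi_x(1)}=\mathbb Ee^{-|Y-Z|^2/2}\le\mathbb Ee^{-|W|^2/2}\le\exp\Big(-\sum_i\varphi_-(\sigma_i)\Big).$$
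Markov's inequality completes the proof. □

For the opposite bound, a direction of small variance $\sigma_i$ must contribute less than $\sigma_i$, by an amount of order $\sigma_i^2$. Jensen's inequality gives no such saving. We obtain it from a coupling in which each narrow coordinate is weakly correlated with its copy.

**Lemma 4.** *There is an admissible $\varphi_0$ such that, for every $t>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $x\sim\mu$,*
$$\psi_x(t)\le\sum_i\varphi_0(t\sigma_i)+C/\delta.$$

**Proof:** Assume $t=1$. Let $B$ be any Borel set with $\mu(B)\ge\delta$, and let $P=\mu(\cdot\mid B)$. It suffices to prove the stated bound for $\int\psi_x(1)\,dP(x)$, since $B$ could otherwise be taken to be the set where the bound fails. The measure $P$ need not be log-concave.

Let $m$ be the number of eigenvalues greater than 16, and put $s^2=\sum_{i>m}\sigma_i^2$. For $Y\sim P$, write $Y=(Y',Y'')$, where $Y'$ contains the first $m$ coordinates. Let $Q=\lfloor Y'\rfloor\in\mathbb Z^m$. We write $H$ for discrete entropy, $h$ for differential entropy and $I$ for mutual information.

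*Step 1: moments and entropies.* By Cauchy–Schwarz, $\mathbb E_Pf\le\mathbb E_\mu f+\sqrt{\operatorname{Var}_\mu f/\delta}$. Thus (C) gives
$$\mathbb E\sum_{i\le m}\frac{Y_i^2}{\sigma_i}\le m+\sqrt{8m/\delta}\le 2m+\frac2\delta,\qquad \mathbb E|Y''|^2\le\sum_{i>m}\sigma_i+s\sqrt{8/\delta}.\tag{6}$$

Adding an independent uniform point of $[0,1)^m$ to $Q$ produces a vector of differential entropy $H(Q)$. Its coordinates are bounded in absolute value by $|Y_i|+1$. Its entropy is at most its cross-entropy with the centered Gaussian of variances $\sigma_1,\dots,\sigma_m$. Therefore
$$h(Y')\le H(Q)\le\sum_{i\le m}\tfrac12\ln\sigma_i+4m+2/\delta.\tag{7}$$

By (B), the density of $(Y_1,\dots,Y_j)$ is at most $\delta^{-1}C^j\prod_{i\le j}\sigma_i^{-1/2}$. Since $Q$ is a function of $Y'$, for $j>m$ we obtain
$$h(Y_{m+1},\dots,Y_j\mid Q)\ge h(Y_1,\dots,Y_j)-h(Y')\ge\sum_{m<i\le j}\tfrac12\ln\sigma_i-C(j+1/\delta).\tag{8}$$

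*Step 2: Gaussian coordinates.* Let $\Phi$ be the standard normal CDF. For $i>m$, put $G_i=\Phi^{-1}(F_i(Y_i))$, where $F_i$ is the conditional CDF of $Y_i$ given $Q,Y_{m+1},\dots,Y_{i-1}$. Then $G=(G_i)_{i>m}$ is standard Gaussian and independent of $Q$. The conditional quantile functions give a map $T_Q$ with $Y''=T_Q(G)$ almost surely.

Consider a real variable $\xi$ with finite variance, density $f$ and CDF $F_\xi$, and let $\zeta=\Phi^{-1}(F_\xi(\xi))$. Since $\mathbb E[\zeta\mathbf 1_{\xi>r}]=\Phi'(\Phi^{-1}(F_\xi(r)))$, integration in $r$ and Jensen's inequality give
$$\mathbb E[\xi\zeta]=\int\Phi'\big(\Phi^{-1}(F_\xi(r))\big)\,dr\ge\mathbb E\frac{\Phi'(\zeta)}{f(\xi)}\ge\frac{e^{h(\xi)}}{\sqrt{2\pi e}}.$$
Apply this conditionally and use Jensen's inequality again. The numbers $\beta_i=\mathbb E[Y_iG_i]$ then satisfy
$$\beta_i\ge(2\pi e)^{-1/2}\exp h(Y_i\mid Q,Y_{m+1},\dots,Y_{i-1}).$$
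By the chain rule and (8), there is an absolute $C_1>0$ such that
$$\sum_{m<i\le j}\ln(\beta_i^2/\sigma_i)\ge-C_1(j+1/\delta).$$

Put $n_0=m+1/\delta$ and $c_1=e^{-2C_1}$. If $j-m\ge n_0$, then $j+1/\delta\le2(j-m)$. The arithmetic–geometric mean inequality then gives $\sum_{m<i\le j}\beta_i^2/\sigma_i\ge c_1(j-m)$. Consequently, for every $j>m$,
$$\sum_{m<i\le j}\beta_i^2/\sigma_i\ge c_1(j-m-n_0).$$

Set $\kappa=c_1/512$ and $\rho_i=\kappa\sigma_i\le\frac12$ for $i>m$. The weights $\kappa\sigma_i^2$ are nonincreasing and at most 1. Summation by parts yields
$$\sum_{i>m}\rho_i\beta_i^2\ge c_1\kappa s^2-n_0\ge2\kappa^2s^2-n_0.\tag{9}$$

*Step 3: the coupling.* Let $G_i^*=\rho_iG_i+\sqrt{1-\rho_i^2}\,\zeta_i$, where the $\zeta_i$ are new independent standard Gaussians. Put $Z''=T_Q(G^*)$. Draw $Z'$, with fresh randomness, from the conditional law of $Y'$ given $(Q,Y'')$, evaluated at $(Q,Z'')$.

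Then $Z=(Z',Z'')$ has law $P$. The vectors $Y'$ and $Z'$ lie in the same unit cube, so $|Y'-Z'|^2\le m$. The data processing inequality for the chain $Y\to(Q,G)\to(Q,G^*)\to Z$ gives
$$I(Y;Z)\le H(Q)-\tfrac12\sum_{i>m}\ln(1-\rho_i^2)\le H(Q)+\kappa^2s^2.\tag{10}$$

Expand $T_Q$ in orthonormal Hermite polynomials, with vector coefficients $\widehat T_Q(\alpha)$ indexed by multi-indices. Then
$$\mathbb E[\langle Y'',Z''\rangle\mid Q]=\sum_\alpha\rho^\alpha|\widehat T_Q(\alpha)|^2\ge\sum_{i>m}\rho_i\,\mathbb E[Y_iG_i\mid Q]^2.$$
Averaging over $Q$ gives
$$\mathbb E\langle Y'',Z''\rangle\ge\sum_{i>m}\rho_i\beta_i^2.\tag{11}$$

*Step 4: conclusion.* For any probability measure $\nu$, the Gibbs variational inequality states that
$$\psi_x(1)\le\tfrac12\int|z-x|^2\,d\nu(z)+\mathrm{KL}(\nu\,\|\,\mu).$$
Take $\nu$ to be the law of $Z$ given $Y=x$, and average over $x\sim P$. This gives
$$\int\psi_x(1)\,dP\le\frac m2+\mathbb E|Y''|^2-\mathbb E\langle Y'',Z''\rangle+I(Y;Z)+\ln\frac1\delta.$$
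By (6), (7) and (9)–(11), the right-hand side is at most
$$\sum_{i\le m}\big(\tfrac12\ln\sigma_i+6\big)+\sum_{i>m}\sigma_i-\kappa^2s^2+s\sqrt{8/\delta}+4/\delta.$$
Finally, $s\sqrt{8/\delta}\le\kappa^2s^2/2+4/(\kappa^2\delta)$. The claim therefore holds with
$$\varphi_0(z)=\begin{cases}z-\kappa^2z^2/2,&z\le16,\\[2pt] \tfrac12\ln z+6,&z>16.\end{cases}$$
This function is admissible, since $\frac12\ln z+6\le z/2$ for $z>16$. □

**Lemma 5.** *There is an admissible $\varphi_+$ such that, for every $t>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $x\sim\mu$,*
$$\sum_i\varphi_-(t\sigma_i)-C/\delta\le\Psi_x(t)\le\sum_i\varphi_+(t\sigma_i)+C/\delta.$$

**Proof:** Restricting the integral to the ball at depth $\ell$ shows that $e^{-\psi_x(t)}\ge e^{-\ell-tu(\ell)}$. Hence $\psi_x\le\Psi_x$, and Lemma 3 gives the lower bound.

For the upper bound, put $T(y)=t|y-x|^2/2$, and let $\nu$ be $\mu$ reweighted by $e^{-T}$ and normalized. Then
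$$\mathbb E_\nu e^{T/2}\cdot\mathbb E_\nu e^{-T/2}=e^\Delta,\qquad\Delta=2\psi_x(t)-\psi_x(t/2)-\psi_x(3t/2)\ge0.$$
Two applications of Markov's inequality place $T$ in an interval of length at most $2\Delta+6$ with $\nu$-probability at least $1/2$. Some interval $[z-1,z]$ therefore has $\nu$-probability at least $1/(4\Delta+14)$. It follows that
$$\mu(T\le z)\ge\frac{e^{z-1-\psi_x(t)}}{4\Delta+14}.$$
Take $\ell=-\ln\mu(T\le z)$, letting $\ell\downarrow0$ if this number is zero. Since $tu(\ell)\le z$, we obtain
$$\Psi_x(t)\le\psi_x(t)+1+\ln(4\Delta+14).$$

Apply Lemma 4 at $t$ and Lemma 3 at $t/2$ and $3t/2$. Admissibility and the inequality
$$\ln\frac{(1+2z)^2}{(1+z)(1+3z)}\le a(z)^2$$
give $\Delta\le CS(t)+C/\delta$. For any fixed $\eta>0$, it follows that $\ln(4\Delta+14)\le\eta S(t)+C_\eta/\delta$. For a sufficiently small absolute $\eta$, the function $\varphi_+=\varphi_0+\eta a^2$ is admissible. A union bound completes the proof. □

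### 4.5. The Spectral Law

We will recover the LID from chords of the concave function $\Psi_x$. The next lemma contains the scalar estimates needed for this.

**Lemma 6.** *For $\lambda\ge1$ and $z\ge0$,*
$$\omega(\lambda z)-\omega(z)\ge\big(\omega(\lambda)-\omega(1)\big)a(z)^2.\tag{12}$$
*There are absolute constants $K\ge1$ and $0<\epsilon\le\frac12$, and for each $B\ge1$ a constant $K_B>1$, such that for all $z\ge0$:*

1. $2\varphi_+(z)-\varphi_-(2z)\le\omega(Kz)$;
2. $\varphi_-(\epsilon z)-\epsilon\varphi_+(z)\ge(1-\epsilon)\,\omega(z/K)$;
3. $\varphi_+(2z)-\varphi_-(z)\le Ka(z)$;
4. $\varphi_-(K_Bz)-\varphi_+(z)\ge Ba(z)$.

**Proof:** The left-hand side of (12) is a concave nondecreasing function of $z^2$ that vanishes at zero. This proves (12). Below, $c$ is a common admissibility constant for $\varphi_\pm$.

By admissibility, the left-hand side of item 1 is at most $\omega(z)+Ca(z)^2$, so (12) proves item 1 for large $K$. Item 3 follows directly from admissibility.

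For item 4, first let $z\le c/(B+1)$. If $K_B\ge(B+1)/c$, then $\varphi_-(K_Bz)\ge ca(K_Bz)\ge(B+1)z$, while $\varphi_+(z)\le z$. For larger $z$, the left-hand side is at least $\frac12\ln\frac{1+2K_Bz}{1+2z}-C$. This tends to infinity with $K_B$, uniformly over that range.

For item 2, denote the left-hand side by $f(z)$. Choose $C_2\ge1$ with $\varphi_-(y)\ge y-C_2y^2$ for all $y$. Put $y_0=c/(2C_2)$, and take $\epsilon\le y_0$.

If $\epsilon z\le y_0$, then $\epsilon z\le y_0a(z)$, and so
$$f(z)\ge\epsilon z\big(ca(z)-C_2\epsilon z\big)\ge\tfrac12c\epsilon\,a(z)^2.$$
If $\epsilon z>y_0$, then $\varphi_-(\epsilon z)\ge c'\ln(2+\epsilon z)$, whereas
$$\epsilon\varphi_+(z)\le C\epsilon\big(\ln(2+\epsilon z)+\ln(1/\epsilon)\big).$$
Here $c'$ and $C$ do not depend on $\epsilon$. Fix $\epsilon$ small enough that $f\ge c'/4$ in this range.

We now have $f\ge c''a^2$ everywhere, and $f(z)=\frac{1-\epsilon}2\ln z+O(1)$ as $z\to\infty$. Choose $z_0$ with $f\ge1$ on $[z_0,\infty)$. For large $K$, item 2 follows by using three bounds on $\omega(z/K)$: it is at most $z^2/(4K^2)$ on $[0,z_0]$, at most $1$ on $[z_0,K]$, and at most $\frac12\ln(z/K)+1$ on $[K,\infty)$. □

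**Theorem 2 (Spectral law).** *Let $\mu$ be a log-concave distribution that is not a point mass, let $L\ge1$, and draw the query $x$ from $\mu$.*

*(a) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{ID}(L)\asymp_\delta\sum_i\min(1,t_L\sigma_i),\qquad w(L)^2\asymp_\delta\sum_i\min(\sigma_i,1/t_L).$$

*(b) The same relations hold with absolute constants, with probability at least $1-C/S(t_L)$.*

**Proof:** Put $\tau=1/v(L)$. By convexity, $\ell=L$ minimizes $\ell+\tau u(\ell)$. Thus the line $t\mapsto L+tu(L)$ supports the concave function $\Psi_x$ from above at $t=\tau$.

A chord of $\Psi_x$ over an interval to the right of $\tau$ therefore has slope at most $u(L)$ and intercept at least $L$. For an interval to the left of $\tau$, both inequalities are reversed.

Choose $b=C/\delta$ so that the bounds of Lemma 5, with error $b$, hold at any six prescribed values of $t$ with probability at least $1-\delta$. Suppose that we have deterministic numbers $t_-\le t_L\le t_+$ with
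$$R(t_-)\le L-8b,\qquad R(t_+)\ge L+8b.\tag{13}$$
Put $t_1=t_-/K$, $t_2=Kt_+$ and $B=1+2b/N(t_L)$. We work on the event that Lemma 5 holds at $t_1/2$, $t_1$, $2t_1$, $\epsilon t_2$, $t_2$ and $K_Bt_2$.

By items 1 and 2 of Lemma 6, the chords over $[t_1,2t_1]$ and $[\epsilon t_2,t_2]$ have intercepts
$$2\Psi_x(t_1)-\Psi_x(2t_1)\le R(t_-)+3b<L,$$
$$\frac{\Psi_x(\epsilon t_2)-\epsilon\Psi_x(t_2)}{1-\epsilon}\ge R(t_+)-3b>L.$$
Hence $t_1<\tau<t_2$.

Now compare $u(L)$ with the slopes of the chords over $[t_1/2,t_1]$ and $[t_2,K_Bt_2]$. Items 3 and 4 give
$$\frac{N(t_L)}{K_Bt_2}\le u(L)\le\frac{2\big(KN(t_L)+2b\big)}{t_1}.$$
Since $w(L)^2=2u(L)$ and $\mathrm{ID}(L)=2\tau u(L)$, both relations follow. Their constants depend only on upper bounds for $t_+/t_-$ and $b/N(t_L)$.

For (b), take $t_-=t_L/2$ and $t_+=2t_L$. By (12) and $S(t_L/2)\ge S(t_L)/4$, condition (13) holds whenever $b\le cS(t_L)$. This permits $\delta=C/S(t_L)$. Also $N\ge S$, so $b/N(t_L)$ is bounded by an absolute constant.

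For (a), note that $N(t_\ell)\ge S(t_\ell)\ge1$ for $\ell\ge1$. Indeed, either some $t_\ell\sigma_i\ge1$, or $S(t_\ell)\ge4R(t_\ell)$. By (12), it follows that $t_{\ell+1}\le Ct_\ell$ for $\ell\ge1$.

If $L\ge L_0\triangleq8b+1$, take $t_\pm=t_{L\pm8b}$. Both controlling ratios are then bounded in terms of $\delta$. If $1\le L<L_0$, apply the result at $L_0$ and transfer it to $L$ by Lemma 1. This is valid because $t_L\asymp_\delta t_{L_0}$, and hence $N(t_L)\asymp_\delta N(t_{L_0})$. □

Combining Theorems 1 and 2 gives the tail entropies.

**Corollary 1.** *Under the assumptions of Theorem 2, with probability at least $1-\delta$, the tail at depth $L$ satisfies*
$$\mathrm{ncH}\asymp_\delta\mathrm{nHP}\asymp_\delta1/N(t_L).$$
*The same holds for $\mathrm{ncH}_q$ and $\mathrm{nHP}_q$ in the ranges of Theorem 1, with constants depending also on $q$.*

## 5. Estimation

Draw a query and $n$ samples independently from $\mu$. Let $X_1\le\dots\le X_k$ be the smallest distances from the query to the samples. Write $\chi(p)=-p\ln p$ and $d_{\mathrm{KL}}(y,1)=y\ln y-y+1$.

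The maximum likelihood estimator [3, 4], the Bregman estimator [1] and the empirical cumulative entropy used in [1] are given by
$$\frac1{\widehat{\mathrm{ID}}_{\mathrm{MLE}}}=\frac1k\sum_{j=1}^k\ln\frac{X_k}{X_j},\qquad \frac1{(1+\widehat{\mathrm{ID}}_{\mathrm{KL}})^2}=\frac1k\sum_{j=1}^kd_{\mathrm{KL}}\Big(\frac{X_j}{X_k},1\Big),$$
$$\widehat{\mathrm{cH}}=\sum_{j=1}^{k-1}(X_{j+1}-X_j)\,\chi(j/k).$$
When it is defined, the cumulative entropy estimator $\theta$ of [1] solves $\theta+2+1/\theta=X_k/\widehat{\mathrm{cH}}$.

**Theorem 3.** *Let $\mu$ be log-concave and not a point mass. Let $2\le k\le n/e$ and $L=\ln(n/k)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ over the query and the samples,*
$$\widehat{\mathrm{ID}}_{\mathrm{MLE}}\ \asymp_\delta\ 1+\widehat{\mathrm{ID}}_{\mathrm{KL}}\ \asymp_\delta\ X_k/\widehat{\mathrm{cH}}\ \asymp_\delta\ N(t_L).$$

**Proof:** Let $\ell=-\ln F(X_k)$. Then $e^{-\ell}$ is the $k$-th smallest of $n$ independent uniform variables. Markov's inequality, applied to this variable and to the relevant sample counts, gives
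$$\Pr(|\ell-L|>z)\le2e^{-z},\qquad\Pr(\ell<\epsilon)\le2\epsilon.$$
By Lemma 1 and Theorem 2, with probability at least $1-\delta/2$ we have $\ell\ge c_\delta$ and $J\triangleq\mathrm{ID}(\ell)\asymp_\delta N(t_L)$. We condition on a query and a value of $\ell$ with these properties. Constants in the rest of the proof may depend on $\delta$.

The other $k-1$ neighbors, taken in random order, have depths $\ell+E_j$, where the $E_j$ are independent standard exponentials. Let $g$ be as in (4), at depth $\ell$. Put
$$y(s)=\frac{w(\ell+s)}{w(\ell)}=1-\int_0^sg.$$
Then
$$\frac{c\,a(s)}J\le1-y(s)\le\frac sJ,\qquad 1-y(s)\le-\ln y(s)\le\frac{C(1+s)^2}J.$$
For the last inequality, use $-\ln y(s)\le2s/J$ when $s\le J/2$. When $s>J/2$, use $-\ln y(s)\le s+C$, which follows from Lemma 1.

We also have $\frac12(1-y)^2\le d_{\mathrm{KL}}(y,1)\le(1-y)^2$ on $[0,1]$, and
$$\frac{\widehat{\mathrm{cH}}}{X_k}=\int_0^\infty g(s)\,\chi(\hat p(s))\,ds,\qquad\hat p(s)=\frac{\#\{j<k:E_j\ge s\}}k.$$
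Since $\chi(p)\le\sqrt p$, we have $\mathbb E\chi(\hat p(s))\le e^{-s/2}$. The three quantities
$$J/\widehat{\mathrm{ID}}_{\mathrm{MLE}},\qquad J^2/(1+\widehat{\mathrm{ID}}_{\mathrm{KL}})^2,\qquad J\,\widehat{\mathrm{cH}}/X_k$$
thus have bounded conditional expectations. Markov's inequality bounds them from above.

The first two are bounded below by a constant times $k^{-1}\sum_{j<k}a(E_j)^2$. The third is bounded below by a constant times $\int_0^\infty e^{-2s}\chi(\hat p(s))\,ds$. The laws of these two variables depend only on $k$. Each is almost surely positive for every $k\ge2$, and converges almost surely to a positive constant as $k\to\infty$. They are therefore bounded away from zero in probability, uniformly in $k$. □

## 6. Consequences

### 6.1. Dependence on the Spectrum

Table 1 evaluates the law by comparing the sums in (1) with integrals. For example, take $\sigma_i=i^{-\alpha}$ with $\alpha>\frac12$ and $1\le L\le d$. Then $t_L\asymp_\alpha L^\alpha$. The sum $N(t_L)$ has order $t_Ld^{1-\alpha}$ if $\alpha<1$, and order $t_L^{1/\alpha}$ if $\alpha>1$.

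**Table 1:** Order of the LID, and of the reciprocal tail entropies, at a typical query of a log-concave distribution, for $1\le L\le d$. Constants may depend on $\alpha$ and $\delta$.

| Spectrum $\sigma_i$ | Order of $N(t_L)$ |
|---|---|
| $i^{-\alpha}$, $0\le\alpha<1/2$ | $\sqrt{dL}$ |
| $i^{-\alpha}$, $1/2<\alpha<1$ | $d^{1-\alpha}L^\alpha$ |
| $i^{-1}$ | $L\ln(ed/L)$ |
| $i^{-\alpha}$, $\alpha>1$ | $L$ |
| $e^{-i}$ | $\sqrt L$ |

In the last two rows, the order of the estimate is set by $\ln(n/k)$ and does not involve $d$. The participation ratio $(\sum_i\sigma_i)^2/\sum_i\sigma_i^2$ is bounded in both rows, yet the growth rates differ. That ratio alone therefore does not determine the order of the estimate.

### 6.2. Sample Size and Feature Representation

Since $\omega(z)\ge\frac{\ln2}4a(z)^2$, the Cauchy–Schwarz inequality gives
$$N(t_L)\le\min\big(d,\ 2.5\sqrt{dL}\big).$$
A flat spectrum attains this bound up to a constant. On every log-concave distribution, the statistics of Theorem 3 therefore need $n/k$ exponential in $d$ to reach a fixed fraction of $d$ at typical queries.

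Up to constants, whitening also maximizes these statistics among invertible linear maps. Whitening the last spectrum in Table 1 raises them from order $\sqrt L$ to order $\sqrt{dL}$, while leaving the dimension unchanged. For log-concave data, a single linear layer can thus produce an increase of the kind observed in [7].

### 6.3. Nonlinear Embeddings

Suppose the support of $\mu$ is mapped into any metric space, with distances changed by factors between $1/\lambda$ and $\lambda$. Every distance quantile then changes by at most a factor $\lambda$. The radius formula of Theorem 2(a) consequently holds for the image, with constants depending also on $\lambda$.

We do not claim the LID formula at a single depth for such images. Some assumption beyond the covariance is necessary. For uniform $\theta$, the curve $(\cos j\theta,\sin j\theta)_{j\le d/2}$, with $d$ even, has a flat spectrum in dimension $d$. Its LID tends to 1 as $L\to\infty$, whereas $N(t_L)$ tends to $d$.

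## 7. Conclusion

For log-concave data under the Euclidean distance, we have determined the order of the LID and the normalized tail entropies at a typical query, for every neighborhood probability at most $1/e$. One formula in the covariance eigenvalues covers every dimension and spectrum. It also gives the order of the three nearest-neighbor statistics considered here.

The results identify orders of magnitude. The constants are not optimized and do not rank the estimators against one another. The probability statements apply to each depth separately. A natural next problem is to find a local replacement for the covariance spectrum that gives the LID at a single depth on curved data.
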